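# Exact Satellite Rendezvous via Hybrid Feedback Optimization: Error Bounds and Stepsize Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuy, Hale, Sivaramakrishnan, Phillips, and Sanfelice modeled satellite rendezvous by feedback optimization as a hybrid system. Their main bound on the rendezvous error contains the diameter of the input set, so it stays positive even without disturbances. We remove this term. For their model, with real stable poles, quadratic costs, and any compact convex input set, an explicit stepsize condition gives an error radius proportional to the rate of change of the disturbance. A counterexample shows that their stepsize range suffices neither for this conclusion nor for their stated bound. For small input weights and worst-case timing, we locate the largest admissible stepsize within a factor of 6/5. For box constraints, diagonal weights, and sufficiently irregular sampling, we give an exact condition. We then replace their steady-state approximation of the output by the measured output and again remove the diameter term under a stepsize condition. With diagonal output weights, the admissible loop gain approaches the smallest Routh–Hurwitz limit of the three axes as the sampling period, the computation time, and the input weight tend to zero.

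## 1. Introduction

A chaser satellite that is to inspect or service a target must first settle near it, using imperfect measurements and a slow processor. Feedback optimization suits this task. It feeds output samples to a running gradient method and applies whichever iterate is available when an input is due.

Chuy et al. [1] combined this controller with stabilized Clohessy–Wiltshire (CW) dynamics in the hybrid framework of [2]. Their main result [1, Theorem 2] states that the chaser approaches a ball around a chosen rendezvous point. The radius is at least a fixed multiple of the diameter of the input set, however fast the processor and however slow the disturbance. The result therefore does not show that the optimizer brings the chaser to the rendezvous point. Their model also replaces each output sample by a steady-state value, which removes the chaser's dynamics from the optimization loop.

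This paper addresses both limitations without changing the controller. We call convergence *exact* if the error decays exponentially up to a multiple of the disturbance's rate of change, with constants independent of the input set. The contributions are as follows.

- For the model of [1], under a stepsize condition, we prove exact convergence with an explicit rate and radius (Theorem 1).
- For isotropic data and small stepsizes, we show that this radius is nearly attained. We also give a counterexample to [1, Theorem 2] as stated (Proposition 1).
- We give a stepsize condition, valid for all compact convex input sets, whose constant is within 6/5 of the best possible. For boxes and diagonal weights we give a condition that is also necessary when sampling is sufficiently irregular (Theorem 2).
- We prove exact convergence with the measured output under stepsize conditions. For diagonal output weights and small isotropic input weights we also give a necessary condition. The two agree in the fast-sampling limit when the most heavily weighted axis has the smallest damping coefficient (Theorem 3).

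The closest work besides [1] is [3], which treats general linear plants, uses the same output approximation, and also concludes convergence to a ball. Sampled-data loops are analyzed in [4] for long sampling periods and in [5] for periodic sampling under small-gain or short-period conditions. Low-gain stability of projected integral control is proved in [6]. These are sufficient conditions, whereas we allow aperiodic timing and compare our conditions with instability thresholds. In continuous time, timescale separation can be avoided through structural assumptions [7, 8] or an added estimator [9].

We borrow several tools. Sums of past squared increments are standard for delayed proximal methods [10]. Lemma 5 is a Popov or Zames–Falb inequality [11], of the kind used for optimization algorithms in [12]. Treating sampling as a time-varying delay follows [13], and Lemma 4 adapts Datko's argument [14]. The threshold for a scalar recursion with constant delay is due to Levin and May [15].

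Sections 2–4 give the background, problem, and models. Section 5 states the results, Section 6 evaluates them on the data of [1], and Section 7 concludes. The main proofs are in the appendices.

## 2. Preliminaries and Background

### 2.1. Notation

Norms are Euclidean or induced unless stated otherwise. The input set $\mathcal U\subset\mathbb R^3$ is nonempty, compact, and convex, with diameter $d_{\mathcal U}$ and Euclidean projection $\Pi_{\mathcal U}$. A *box* is a product of three compact intervals.

### 2.2. Stabilized Clohessy–Wiltshire Equations

Let $x\in\mathbb R^6$ be the chaser's relative position and velocity, $m_c$ its mass, and $w_0$ the orbital rate. The measured output is $y=x+d$. Choose poles $-a_i,-b_i$ for axis $i$, with $0<a_i\le b_i$, and put $\lambda:=\min_i a_i$. Apply the thrust $u-Ky$, where

$$
K=m_c\begin{bmatrix}3w_0^2+a_1b_1&0&0&a_1+b_1&2w_0&0\\0&a_2b_2&0&-2w_0&a_2+b_2&0\\0&0&a_3b_3-w_0^2&0&0&a_3+b_3\end{bmatrix}.
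$$

This is the gain of [1, Theorem 1] with the mass factor included. The CW equations become

$$
\dot x=Ax+B(u-Kd),\quad A=\begin{bmatrix}0&I\\-\operatorname{diag}(a_ib_i)&-\operatorname{diag}(a_i+b_i)\end{bmatrix},\quad B=\frac1{m_c}\begin{bmatrix}0\\I\end{bmatrix}.\tag{1}
$$

The matrix $H:=-A^{-1}B$ has upper block $\operatorname{diag}(1/(m_ca_ib_i))$ and lower block zero.

**Lemma 1.** For $t\ge0$,

$$
m_c\|e^{At}B\|\le(1+t+\lambda t)e^{-\lambda t},\qquad m_c\|e^{At}H\|\le(\lambda^{-2}+\lambda^{-1}t+t)e^{-\lambda t}.
$$

*Proof.* The columns are orthogonal, so we consider one axis. Let $\varphi(t):=\int_0^te^{-as-b(t-s)}ds\le te^{-at}$. The nonzero parts of the corresponding columns of $m_ce^{At}B$ and $m_ce^{At}H$ are $(\varphi,\,e^{-bt}-a\varphi)$ and $((e^{-at}+a\varphi)/(ab),\,-\varphi)$. Add the absolute values of the entries and use that $(1+at)e^{-at}$ decreases in $a$. ∎

## 3. Problem Statement

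As in [1], the objective is

$$
\Phi(u,y)=\tfrac12u^\top Q_uu+\tfrac12(y-\hat y)^\top Q_y(y-\hat y),\qquad Q_u,Q_y\succ0.
$$

The following assumption is in force throughout.

**Assumption 1.** The disturbance $d$ is Lipschitz in time with constant $\bar d$.

**Problem 1.** Determine the stepsizes for which the asymptotic rendezvous error is at most a multiple of $\bar d$ that does not depend on $\mathcal U$, and bound that multiple.

Unlike [1], we do not require $d$ to be bounded or a gradient step to finish between consecutive samples.

## 4. Hybrid Modeling of Feedback Optimization

### 4.1. Flows and Jumps

The state consists of $x$, the input $u$, the stored output $y_s$, the iterate $z$, and timers $\tau_c\in[0,h]$ and $\tau_g\in[0,\tau]$. Here $h$ and $\tau$ are the constants $\tau_{c,\max}$ and $\tau_{g,\mathrm{comp}}$ of [1]. During flows, $x$ obeys (1), both timers decrease at unit rate, and the other states are constant.

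When $\tau_g=0$, a *gradient step* with stepsize $\gamma>0$ occurs:

$$
z^+=\Pi_{\mathcal U}\big[z-\gamma\big(Q_uz+H^\top Q_y(y_s-\hat y)\big)\big],\qquad\tau_g^+=\tau.
$$

When $\tau_c=0$, a *sample* occurs. Then $u^+=z$ and $\tau_c^+\in[\tau_{c,\min},h]$, where $0<\tau_{c,\min}\le h$, and

$$
y_s^+=Hu+d(t)\ \ \text{in the model }\mathcal H_{\rm FO},\qquad y_s^+=x+d(t)\ \ \text{in the model }\mathcal H_{\rm M}.
$$

Simultaneous jumps occur in either order. The model $\mathcal H_{\rm FO}$ is that of [1], while $\mathcal H_{\rm M}$ uses the measured output. A *solution* means a maximal solution from any initial state with the timers in their ranges. The timer resets make each solution complete and non-Zeno.

### 4.2. The Rendezvous Point

For constant $u$ and $d$, the stored output settles at $Hu+Ed$, where $E=I$ for $\mathcal H_{\rm FO}$ and $E=I-HK$ for $\mathcal H_{\rm M}$. Define

$$
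f_t(u):=\Phi(u,Hu+Ed(t)),\quad\tilde u(t):=\arg\min_{\mathcal U}f_t,\quad\tilde x:=H(\tilde u-Kd),\quad\tilde y:=H\tilde u+Ed.
$$

For $\mathcal H_{\rm FO}$, the point $\tilde x$ is the chosen rendezvous point of [1]. Write

$$
X:=(x-\tilde x,\;u-\tilde u,\;y_s-\tilde y,\;z-\tilde u),\qquad X_0:=\|X(0,0)\|.
$$

**Definition 1.** A model *converges exactly* if there are $C,c>0$ such that

$$
\|X(t,j)\|\le Ce^{-ct}X_0+C\bar d
$$

for all $\mathcal U$, $\hat y$, $d$, all solutions, and all hybrid times $(t,j)$. It *converges exactly on boxes* if this holds whenever $\mathcal U$ is a box.

Below, $C$ denotes constants independent of $\mathcal U$, $\hat y$, $d$, and the solution. We set

$$
M:=H^\top Q_yH\succ0,\qquad m:=\|M\|,\qquad\bar h:=h+\tau,\qquad N:=\lfloor h/\tau\rfloor+1,
$$

and let $\mu$ and $L$ be the smallest and largest eigenvalues of $Q_u+M$. At most $N$ gradient steps occur between consecutive samples.

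## 5. Convergence Analysis

### 5.1. Convergence and the Error Radius

For comparison, [1, Theorem 2] assumes $\gamma<2/(\lambda_{\min}(Q_u)+L)$ and $\ell\tau\le\tau_{c,\min}$ for an integer $\ell\ge1$, with $q_0:=1-2\gamma\lambda_{\min}(Q_u)+\gamma^2L^2\in(0,1)$. It states that

$$
\limsup_{t\to\infty}\|x-\tilde x\|\le\frac{n_\Lambda\max_ib_i}{m_c\lambda^2}\Big(\big(2-e^{-2\lambda h}+q_0^{\ell/2}\big)d_{\mathcal U}+\|A^{-1}\|\|K\|\bar d\Big),\tag{2}
$$

where $n_\Lambda$ is the largest multiplicity of a pole. Our bounds use

$$
v:=\frac{\|H^\top Q_y\|}{\mu}\,\bar d,\qquad R(r):=\frac{1+2\lambda}{m_c\lambda^2}\,r+\frac{2+\lambda}{m_c\lambda^3}\big(v+\|K\|\bar d\big).
$$

**Theorem 1 (Global Convergence of $\mathcal H_{\rm FO}$).**

(a) For every $\gamma>0$, each solution of $\mathcal H_{\rm FO}$ satisfies $\limsup_{t\to\infty}\|x-\tilde x\|\le R(d_{\mathcal U})$.

(b) Suppose that $\chi:=\frac\gamma2\big(L+(3N-1)m\big)<1$. Put $\nu:=2N\gamma m$ and

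$$
\beta:=\frac1{2\tau}\ln\Big(1+\frac{2\gamma\mu(1-\chi)}{(1+\nu)(1+\nu+6N\gamma\mu)}\Big),\qquad R_*:=R\big(v(\beta^{-1}+2\bar h)\big).
$$

Then $\mathcal H_{\rm FO}$ converges exactly. For each $c\in(0,\min\{\beta,\lambda\})$ there is $C$ such that every solution satisfies

$$
\|x(t,j)-\tilde x(t)\|\le R_*+Ce^{-ct}(X_0+\bar d).
$$

*Proof.* See Appendix B. ∎

The radius $R_*$ is proportional to $\bar d$ and does not involve $\mathcal U$. Under a constant disturbance, the chaser therefore converges exponentially to $\tilde x$ itself. The next result shows that neither radius can be reduced much in general.

**Proposition 1 (Tightness).** Consider $\mathcal H_{\rm FO}$ with all six poles at $-\lambda$.

(a) Let $Q_u$ and $Q_y$ be multiples of the identity, $\tau_{c,\min}=h=\tau$, and $\bar d>0$. As $\gamma\to0$, the supremum of $\limsup\|x-\tilde x\|$ over boxes, disturbances, and solutions is at least $(1-o(1))R_*/(1+2\lambda)$.

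(b) There are data with $d\equiv0$, satisfying all hypotheses of [1, Theorem 2], for which a solution violates (2) and has $\limsup\|x-\tilde x\|\ge R(d_{\mathcal U})/2.1$.

*Proof.* See Appendix C.3. ∎

### 5.2. Stepsize Thresholds

For small $Q_u$, Theorem 1(b) requires roughly $N\gamma m<2/3$. If explicit constants are not needed, larger stepsizes are admissible.

**Theorem 2 (Stepsize Thresholds for $\mathcal H_{\rm FO}$).**

(a) If $\gamma\big(\|Q_u\|+\frac65Nm\big)\le1$, then $\mathcal H_{\rm FO}$ converges exactly.

(b) Let $Q_u=\operatorname{diag}(q_i)$, $M=\operatorname{diag}(m_i)$, and $\rho_i:=1-\gamma q_i\ge0$. If

$$
m_i(1-\rho_i^{2N})<q_i(1+\rho_i^{2N}),\qquad i=1,2,3,\tag{3}
$$

then $\mathcal H_{\rm FO}$ converges exactly on boxes. If $\tau_{c,\min}\le\tau/2$ and $h\ge(N-\frac14)\tau$, then (3) is also necessary.

*Proof.* See Appendices C.1 and C.2. ∎

If $N\gamma m_i>1$, then (3) fails for small $q_i$. Hence, for every $N$, the constant $6/5$ in (a) cannot be replaced by a number below $1$.

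### 5.3. Convergence with Measured Outputs

In $\mathcal H_{\rm M}$, the chaser's transients enter the gradient. Define

$$
\omega(t):=\sup_{s\ge\max\{t,0\}}\|H^\top Q_ye^{As}H\|,\qquad\theta_*:=\max_i\frac1{a_i+b_i}.
$$

**Theorem 3 (Global Convergence of $\mathcal H_{\rm M}$).**

(a) If $\gamma\big(\frac L2+\frac1\tau\int_{-2h}^\infty\omega(t)\,dt\big)<1$, then $\mathcal H_{\rm M}$ converges exactly.

(b) If $Q_y$ is diagonal and $\gamma\big(\|Q_u\|+\frac m\tau(\theta_*+5\bar h)\big)\le1$, then $\mathcal H_{\rm M}$ converges exactly.

(c) Let $Q_y$ be diagonal, so that $M=\operatorname{diag}(m_i)$. Let $Q_u=qI$, and let $h/\tau$ be an integer. If

$$
\frac{\gamma m_i}{\tau}>\frac{1-e^{-(a_i+b_i)h}}{h}
$$

for some $i$, then for all sufficiently small $q$ the model $\mathcal H_{\rm M}$ does not converge exactly, even on boxes.

*Proof.* See Appendix D. ∎

Suppose that one axis attains both $m$ and $\theta_*$, and let $q\to0$. The bounds in (b) and (c) on the loop gain $\kappa:=\gamma m/\tau$ then differ by a factor of at most $1+10\min\{h/\theta_*,1\}$. As $h\to0$, both tend to $a_i+b_i$, the Routh–Hurwitz limit for $s(s+a_i)(s+b_i)+\kappa a_ib_i$. In this limit, convex input constraints and irregular timing cost no gain, and $\kappa$ may exceed the faster pole of that axis.

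## 6. Numerical Example

The example in [1] has $h=2$, $\tau=0.5$, diagonal weights with equal position entries, and pole pairs $(0.0155,0.0163)$, $(0.0155,0.0170)$, and $(0.0165,0.0170)$. Thus $N=5$, $\theta_*\approx31.45$, and the first axis attains both $m$ and $\theta_*$. For small $Q_u=qI$, our conditions give the following values.

| Model | Result | Condition |
|---|---|---|
| $\mathcal H_{\rm FO}$ | Explicit radius, Theorem 1(b) | $\gamma m<2/15$ |
| $\mathcal H_{\rm FO}$ | Exact convergence, Theorem 2(a) | $\gamma m<1/6$ |
| $\mathcal H_{\rm FO}$ | Exact convergence on boxes, Theorem 2(b) | $\gamma m<1/5$ |
| $\mathcal H_{\rm M}$ | Exact convergence, Theorem 3(b) | $\gamma m\le0.0113$ |
| $\mathcal H_{\rm M}$ | Instability, Theorem 3(c) | $\gamma m\ge0.0155$ |

For these data, the steady-state approximation overstates the admissible stepsize more than tenfold.

## 7. Conclusion

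Under explicit stepsize conditions, hybrid feedback optimization achieves a rendezvous error proportional to the disturbance's rate of change, with approximated or measured outputs. For general convex input sets, we have not determined the best constant in Theorem 2(a), which lies in $[1,6/5]$. The constant $5$ in Theorem 3(b) is not optimized, and Theorems 2 and 3 do not give explicit radii.

## Appendix A. Basic Estimates

Gradient step $k\ge0$ occurs at time $s_k=s_0+k\tau$ and maps $z_k$ to $z_{k+1}$. Put $\Delta_k:=z_{k+1}-z_k$. Sample $p\ge1$ occurs at time $t_p$. *Epoch* $p$ lies between samples $p$ and $p+1$, has input $u_p$, and contains $\alpha_p\le N$ steps. For step $k$ in epoch $p$, write $\hat t_k:=t_p\in[s_k-h,s_k]$.

Let sample $p_0-1$ be the first one after step $0$, and let $k_0$ be the first step after sample $p_0$. Then $s_{k_0}\le2\bar h$, $z_{k_0}=u_{p_0}$, and $u_p\in\mathcal U$ for $p\ge p_0-1$. When $d$ is constant, we write $e_k:=z_k-\tilde u$ and $\epsilon_p:=u_p-\tilde u$.

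Let $\psi_t:=f_t-f_t(\tilde u(t))$ and $g(t):=\nabla f_t(0)$. Strong convexity gives the standard bounds

$$
\psi_t(z)\ge\tfrac\mu2\|z-\tilde u(t)\|^2\ \ (z\in\mathcal U),\qquad\|\tilde u(t)-\tilde u(s)\|\le\|g(t)-g(s)\|/\mu.\tag{4}
$$

**Lemma 2.** Fix $T$. Let $X^\circ$ be the error of the solution with the same initial state and jump sequence, but with $d$ frozen at $d(0)$. For $t\le T$,

$$
\|X\|\le C_T(X_0+\bar d),\qquad\|X-X^\circ\|\le C_T\bar d.
$$

*Proof.* The number of jumps up to time $T$ is bounded. For a fixed jump sequence, the flows and jumps are Lipschitz in the state and the disturbance, uniformly in $\mathcal U$. For frozen $d$ they fix $(\tilde x,\tilde u,\tilde y,\tilde u)$, so $\|X^\circ\|\le C_TX_0$. Unfreezing $d$ changes the state by at most $C_T\bar d$, and by (4) the same holds for the reference point. ∎

**Lemma 3.** Let $z^+=\Pi_{\mathcal U}[z-\gamma(\nabla f_t(z)-\varepsilon)]$ and $\Delta=z^+-z$. Then

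$$
\psi_t(z^+)\le\frac{\big(\|I-\gamma(Q_u+M)\|\,\|\Delta\|+\gamma\|\varepsilon\|\big)^2}{2\mu\gamma^2}.\tag{5}
$$

If $z\in\mathcal U$, then also

$$
\psi_t(z^+)-\psi_t(z)\le-\big(\tfrac1\gamma-\tfrac L2\big)\|\Delta\|^2+\langle\varepsilon,\Delta\rangle,\tag{6}
$$

$$
\sqrt{\psi_t(z)}\le\sqrt{\psi_s(z)}+\|g(t)-g(s)\|/\sqrt{2\mu}.\tag{7}
$$

*Proof.* The vector $n:=\varepsilon-\Delta/\gamma-\nabla f_t(z)$ is an outer normal to $\mathcal U$ at $z^+$. Strong convexity gives $\psi_t(z^+)\le\|\nabla f_t(z^+)+n\|^2/(2\mu)$, which implies (5). Smoothness and $\langle n,\Delta\rangle\ge0$ give (6).

For (7), put $\delta:=\|g(t)-g(s)\|$ and $r:=\|\tilde u(t)-\tilde u(s)\|$. Since $f_t-f_s$ is affine, (4) gives

$$
\psi_t(z)\le\psi_s(z)-\tfrac\mu2r^2+\delta\big(\|z-\tilde u(s)\|+r\big)\le\psi_s(z)+\delta\sqrt{2\psi_s(z)/\mu}+\frac{\delta^2}{2\mu}.\qquad∎
$$

Every gradient step has the form in Lemma 3, with $\varepsilon=H^\top Q_y(Hz+Ed(t)-y_s)$. We write $\varepsilon_k$ for this error at step $k$ with $t=\hat t_k$. Applying (5) to step $k_0-1$ and using Lemma 2 gives

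$$
\psi_t(z_{k_0})\le C(X_0+\bar d)^2\qquad(t\le2\bar h).\tag{8}
$$

**Lemma 4.** If $\sum_{k\ge k_0}\|e_k\|^2\le CX_0^2$ for all solutions with constant $d$, then the model converges exactly. The same implication holds within the class of boxes.

*Proof.* First let $d$ be constant. After an initial interval of bounded length, $z$ and $u$ are iterates computed in the last $\bar h$ seconds. Also, $y_s-\tilde y$ is a value of $H(u-\tilde u)$ or $x-\tilde x$ from the last $h$ seconds. Lemma 2 and variation of constants give

$$
\|X(t,j)\|\le Ce^{-\lambda t/2}X_0+C\sum_{k\ge k_0,\ s_{k-1}\le t}e^{-\lambda(t-s_{k-1})/2}\|e_k\|.
$$

By Young's inequality, $\int_0^\infty\|X\|^2dt\le C_1X_0^2$. Hence $\|X\|\le X_0/2$ at some time in $[T,2T]$, where $T:=4C_1$.

For general $d$, Lemma 2 now gives a time in $[T,2T]$ at which $\|X\|\le X_0/2+C\bar d$. Restart the argument there and iterate, using Lemma 2 between the resulting times. ∎

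**Lemma 5.** Let $d$ be constant and $\vartheta\ge\frac12$. Put $\xi_k:=e_k+(\vartheta+\frac12)\Delta_k$, and let $o_k$ be the value of $H^\top Q_y(y_s-\tilde y)$ at step $k$. For every $n>k_0$,

$$
\sum_{k=k_0}^{n-1}\Big[\vartheta\big(\tfrac1\gamma-\|Q_u\|\big)\|\Delta_k\|^2+\langle o_k,\xi_k\rangle\Big]\le CX_0^2.
$$

*Proof.* Let $g_*:=\nabla f(\tilde u)$ and $l_k:=\langle g_*,e_k\rangle\in[0,\psi(z_k)]$. We have $\xi_k=e_{k+1}+(\vartheta-\frac12)\Delta_k$. The projection inequality, tested at $\tilde u$ and at $z_k$, therefore gives

$$
\langle\Delta_k/\gamma+Q_ue_k+g_*+o_k,\ \xi_k\rangle\le0.
$$

The first three terms satisfy

$$
\begin{aligned}
\langle\Delta_k,\xi_k\rangle&=\tfrac12\big(\|e_{k+1}\|^2-\|e_k\|^2\big)+\vartheta\|\Delta_k\|^2,\\
\langle Q_ue_k,\xi_k\rangle&\ge\tfrac12(\vartheta+\tfrac12)\big(e_{k+1}^\top Q_ue_{k+1}-e_k^\top Q_ue_k\big)-\vartheta\|Q_u\|\|\Delta_k\|^2,\\
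\langle g_*,\xi_k\rangle&\ge(\vartheta-\tfrac12)(l_{k+1}-l_k).
\end{aligned}
$$

Sum over $k$. The terminal terms are nonnegative, and (4) and (8) bound the initial ones. ∎

## Appendix B. Proof of Theorem 1

We first contract a Lyapunov function, then account for the drift of $d$, and finally pass from the input error to the state error. Steps 1 and 2 assume $\chi<1$, which implies $\gamma L<2$ and $\gamma m<1$.

**Step 1.** For $k\ge k_0$ in epoch $p$, let $J_k$ be the set of steps before $k$ in epochs $p-1$ and $p$. Then

$$
\varepsilon_k=M(z_k-u_{p-1})=M\sum_{i\in J_k}\Delta_i.\tag{9}
$$

Let $r_k$ be the number of steps $k'$ with $k\in J_{k'}$. Both $|J_k|$ and $r_k$ are at most $2N$. Together they count the steps other than $k$ in epochs $p-1$, $p$, and $p+1$, so $|J_k|+r_k\le3N-1$. Define

$$
\Sigma_k:=\sum_{i\in J_k}\|\Delta_i\|^2,\qquad\Theta_k:=\sum_{k'\ge k}\ \sum_{i\in J_{k'},\,i<k}\|\Delta_i\|^2,\qquad P_k:=\|\Delta_k\|^2+\gamma m\Sigma_k.
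$$

Then $\Theta_{k+1}-\Theta_k=r_k\|\Delta_k\|^2-\Sigma_k$. If $i<k\le k'$ and $i\in J_{k'}$, then $i\in J_k$. Hence $\Theta_{k+1}\le2N(\|\Delta_k\|^2+\Sigma_k)$.

With $\eta:=(1-\chi)/(1+\nu)\le1$, set

$$
V_k:=\psi_{\hat t_k}(z_k)+m(\tfrac12+\eta)\Theta_k,\qquad V_k^+:=\psi_{\hat t_k}(z_{k+1})+m(\tfrac12+\eta)\Theta_{k+1}.
$$

By (9), $\langle\varepsilon_k,\Delta_k\rangle\le\frac m2(|J_k|\|\Delta_k\|^2+\Sigma_k)$. Thus (6) gives

$$
V_k^+-V_k\le-\frac{1-\chi-\eta\nu}{\gamma}\|\Delta_k\|^2-\eta m\Sigma_k=-\frac\eta\gamma P_k.
$$

By Cauchy–Schwarz, $\|\Delta_k\|+\gamma\|\varepsilon_k\|\le\|\Delta_k\|+\sqrt{\nu\gamma m\Sigma_k}\le\sqrt{(1+\nu)P_k}$. Also, $m(\frac12+\eta)\Theta_{k+1}\le3NP_k/\gamma$. Then (5) gives

$$
V_k^+\le\frac{1+\nu+6N\gamma\mu}{2\mu\gamma^2}P_k.
$$

The last two displays imply $V_k^+\le e^{-2\beta\tau}V_k$.

**Step 2.** Let $Y_k:=\sqrt{2V_k/\mu}+v(s_k-\hat t_k)$. By (4), $\tilde u$ is $v$-Lipschitz and $\|z_k-\tilde u(s_k)\|\le Y_k$. By (7) and Step 1,

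$$
Y_{k+1}\le e^{-\beta\tau}\sqrt{2V_k/\mu}+v(s_{k+1}-\hat t_k)\le e^{-\beta\tau}Y_k+v\tau+(1-e^{-\beta\tau})vh.
$$

Lemma 2 and (8) give $Y_{k_0}\le C(X_0+\bar d)$, and $\tau/(1-e^{-\beta\tau})\le\beta^{-1}+\tau$. After sample $p_0$, the input at time $t$ equals some $z_k$ with $k\ge k_0$ and $|t-s_k|\le\bar h$. Lemma 2 covers earlier times. Therefore

$$
\|u(t,j)-\tilde u(t)\|\le v(\beta^{-1}+2\bar h)+Ce^{-\beta t}(X_0+\bar d).\tag{10}
$$

For constant $d$, the sequence $Y_k$ decays geometrically, so Lemma 4 gives exact convergence.

**Step 3.** Since $A\tilde x=-B(\tilde u-Kd)$, almost everywhere we have

$$
\tfrac{d}{dt}(x-\tilde x)=A(x-\tilde x)+B(u-\tilde u)-H(\dot{\tilde u}-K\dot d).\tag{11}
$$

Lemma 1 gives

$$
\int_0^\infty\|e^{At}B\|\,dt\le\frac{1+2\lambda}{m_c\lambda^2},\qquad\int_0^\infty\|e^{At}H\|\,dt\le\frac{2+\lambda}{m_c\lambda^3}.
$$

Variation of constants with (10) proves (b). For any $\gamma$, eventually $\|u-\tilde u\|\le d_{\mathcal U}$, and the same calculation proves (a). ∎

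## Appendix C. Proofs of Theorem 2 and Proposition 1

### C.1. Proof of Theorem 2(a)

Let $d$ be constant and apply Lemma 5 with $\vartheta=\frac52N$. In epoch $p\ge p_0$ we have $o_k=M\epsilon_{p-1}$. Use the inner product $\langle x,x'\rangle_M:=x^\top Mx'$, and label the increments in the epoch $\Delta^0,\dots,\Delta^{\alpha_p-1}$. Put

$$
D_p:=\epsilon_{p+1}-\epsilon_p,\qquad S_p:=\sum_j\|\Delta^j\|_M^2,\qquad\Gamma_p:=\alpha_p\langle\epsilon_{p-1},D_{p-1}\rangle_M-\tfrac N2\|\epsilon_p\|_M^2.
$$

Then $\|D_p\|_M^2\le NS_p$ and $\Gamma_p\le(\frac{\alpha_p}4-\frac N2)\|\epsilon_p\|_M^2\le0$.

Over the epoch, $\sum_k\xi_k=\alpha_p\epsilon_p+\sum_j(\vartheta+\alpha_p-j-\frac12)\Delta^j$. With $c_j:=\frac32N+\alpha_{p+1}+\alpha_p-j-\frac12$, expansion gives

$$
\begin{aligned}
\sum_k\langle o_k,\xi_k\rangle={}&\Gamma_p-\Gamma_{p+1}+\Big[\alpha_p\|\epsilon_{p-1}\|_M^2+\sum_jc_j\langle\epsilon_{p-1},\Delta^j\rangle_M\Big]\\
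&-\tfrac N2\|D_p\|_M^2-(N-\alpha_{p+1})\langle D_{p-1},D_p\rangle_M.
\end{aligned}
$$

Let $\sigma:=\alpha_{p+1}/N\in[0,1]$. The bracket vanishes if $\alpha_p=0$. Otherwise, completing the square bounds it below by

$$
-\frac{\sum_jc_j^2}{4\alpha_p}S_p\ge-N^2\Big(\frac{(2+\sigma)^2}4+\frac1{48}\Big)S_p,
$$

because the $c_j$ have mean at most $(2+\sigma)N$ and variance at most $N^2/12$. The last two terms are together at least

$$
-N^2\Big(\tfrac12S_p+\tfrac15S_{p-1}+\tfrac54(1-\sigma)^2S_p\Big).
$$

The function $\frac14(2+\sigma)^2+\frac54(1-\sigma)^2$ is convex and equals $\frac94$ at both endpoints. Hence

$$
\sum_k\langle o_k,\xi_k\rangle\ge\Gamma_p-\Gamma_{p+1}-N^2\big(2.78\,S_p+0.2\,S_{p-1}\big).
$$

By the stepsize condition, the first term in Lemma 5 contributes at least $3N^2S_p$ in this epoch. Summing over epochs and using $\Gamma_p\le0$ gives $0.02N^2\sum_pS_p\le CX_0^2$. Since $M\succ0$, we obtain $\sum_k\|\Delta_k\|^2\le CX_0^2$. Now (9), (5), and (4) give the hypothesis of Lemma 4. ∎

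### C.2. Proof of Theorem 2(b)

Let $d$ be constant. The axes decouple, so fix axis $i$, write $\rho=\rho_i$, and let $\Pi$ be the projection onto its interval.

In epoch $p$, each step is $z\mapsto\Pi[\rho z+(1-\rho)z^\circ]$, where $z^\circ=-(m_iu_{p-1}+g_i)/q_i$. The iterates move monotonically toward $z^\circ$ and stop if they reach the endpoint in that direction. Therefore

$$
u_{p+1}=\Pi\big[\rho^{\alpha_p}u_p+(1-\rho^{\alpha_p})z^\circ\big].\tag{12}
$$

*Sufficiency.* Put

$$
r:=\rho^N,\qquad l:=\frac{m_i}{q_i}(1-r),\qquad\sigma_p:=\frac{1-\rho^{\alpha_p}}{1-r},\qquad\hat\epsilon_p:=r\epsilon_p-l\epsilon_{p-1}.
$$

The point $\tilde u$ is fixed by (12), and $\Pi$ is monotone and nonexpansive. Thus $\epsilon_{p+1}$ lies between $0$ and $(1-\sigma_p)\epsilon_p+\sigma_p\hat\epsilon_p$.

Condition (3) reads $l(1+r)<1+r^2$. It implies that

$$
\eta:=\max\{l,\ |r-l|,\ |r^2-l|+rl\}^{1/3}\in(0,1).
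$$

Indeed, $l<1$, and the last entry equals $l(1+r)-r^2$ if $l\ge r^2$ and is at most $r^2$ otherwise.

Let $W_p:=\max\{|\epsilon_p|,\ \eta|\epsilon_{p-1}|,\ |\hat\epsilon_p|/\eta\}$. The number $\hat\epsilon_{p+1}$ lies in the convex hull of

$$
-l\epsilon_p,\qquad(r-l)\epsilon_p,\qquad(r^2-l)\epsilon_p-rl\epsilon_{p-1},
$$

so $|\hat\epsilon_{p+1}|\le\eta^2W_p$. Also $|\epsilon_{p+1}|\le(1-\sigma_p(1-\eta))W_p$. It follows that

$$
W_{p+1}\le(1-\sigma_p(1-\eta))W_p.
$$

In a nonempty epoch $\sigma_p\ge1/N$, and each of its at most $N$ iterates has error at most $W_p$. Thus $\sum_k\|e_k\|^2\le CX_0^2$, and Lemma 4 applies.

*Necessity.* Take $d=\hat y=0$ and $\mathcal U=[-1,1]^3$. Start with $\tau_g=\tau/4$ and repeat the epoch lengths $(N-\frac14)\tau$, $(N-\frac14)\tau$, $\tau/2$. These epochs contain $N$, $N$, and $0$ steps.

Suppose (3) fails on axis $i$, and start with $u=z=1$ on that axis and $y_s=Hu$. Both nonempty epochs use the same stored output, so they produce

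$$
\Pi\big[\rho^{2N}-(m_i/q_i)(1-\rho^{2N})\big]=-1.
$$

After the empty epoch, $(u,z,y_s)$ has its initial value with the sign reversed. The input therefore oscillates forever, although $\tilde u=0$. ∎

### C.3. Proof of Proposition 1

(a) Use one step per epoch. First omit the constraint and let $d(t)=(\bar dt,0,\dots,0)$. On the first axis, $\tilde u$ has slope $-v$ and

$$
u_{p+1}=u_p-\gamma\mu\big(u_p-\tilde u(t_p)\big)+\gamma m(u_p-u_{p-1}).
$$

For small $\gamma$ this recursion is exponentially stable, and $u_p-\tilde u(t_p)\to(1-\gamma m)v\tau/(\gamma\mu)$. By (11), the position error is eventually $v\tau/(m_c\lambda^2\gamma\mu)+O(1)$ as $\gamma\to0$.

Now replace the ramp by a triangular wave with sufficiently long legs. The same error is approached on every rising leg. The iterates and $\tilde u$ remain bounded, so a large box is never active. Since $\beta\sim\gamma\mu/\tau$, the claim follows.

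(b) Take $m_c=1$, $\lambda=0.01$, $d=\hat y=0$, $\mathcal U=[-1,1]^3$, and

$$
Q_u=I,\quad Q_y=4\lambda^4I,\quad\gamma=0.05,\quad\tau=25,\quad\tau_{c,\min}=h=500.
$$

Then $M=4I$, $L=5$, and $q_0=0.9625$, so the hypotheses of [1, Theorem 2] hold. With 20 steps per epoch, (12) becomes

$$
u_{p+1}=\Pi[ru_p-4(1-r)u_{p-1}],\qquad r=0.95^{20}<0.36.
$$

This recursion has the periodic solution $1,1,-1,-1,\dots$ on every axis.

Up to a decaying term, each position is the convolution of its input with $te^{-\lambda t}$. After the input has been $1$ for 1000 seconds, that convolution is at least $(1-22e^{-10})/\lambda^2>0.99/\lambda^2$. Since $\tilde x=0$ and $d_{\mathcal U}=2\sqrt3$,

$$
\limsup\|x-\tilde x\|\ge0.495\,d_{\mathcal U}/\lambda^2>17000.
$$

The right side of (2) is at most $18d_{\mathcal U}/\lambda<6300$, while $R(d_{\mathcal U})=1.02\,d_{\mathcal U}/\lambda^2$. ∎

The proof in [1] uses $\|e^{At}\|\le n_\Lambda(\max_ib_i/\lambda)e^{-\lambda t}$. This fails here because $e^{At}$ has the entry $te^{-\lambda t}$.

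## Appendix D. Proof of Theorem 3

By Lemma 4, we may take $d$ constant in (a) and (b).

### D.1. Proof of Part (a)

The vector $x-\tilde x-H(u-\tilde u)$ flows under $e^{At}$ and jumps by $-H(u_p-u_{p-1})$ at sample $p$. Hence, for step $k\ge k_0$ in epoch $p$,

$$
\varepsilon_k=\sum_{k_0\le i<k}W_{k,i}\Delta_i+O(e^{-\lambda s_k/2}X_0).
$$

Here $W_{k,i}=M$ if step $i$ is in epoch $p$, and $W_{k,i}=H^\top Q_ye^{A(t_p-t_{p'+1})}H$ if it is in epoch $p'<p$. In both cases $\|W_{k,i}\|\le\omega((k-i)\tau-2h)$.

Since $\omega$ is nonincreasing, $\sum_{n\ge1}\omega(n\tau-2h)\le\Omega:=\tau^{-1}\int_{-2h}^\infty\omega$. On any range $k_0\le k<n$, Young's inequality gives $\|\varepsilon\|_{\ell^2}\le\Omega\|\Delta\|_{\ell^2}+CX_0$. Summing (6) and using (8) yields

$$
\big(\tfrac1\gamma-\tfrac L2-\Omega\big)\|\Delta\|_{\ell^2}^2\le CX_0^2+CX_0\|\Delta\|_{\ell^2}.
$$

Thus $\|\Delta\|_{\ell^2}+\|\varepsilon\|_{\ell^2}\le CX_0$. Now apply (5), (4), and Lemma 4. ∎

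### D.2. A Coercivity Estimate

For one axis, put $\sigma:=1/a+1/b$ and $\theta_0:=1/(a+b)$. Let $G$ be convolution with $ab\,\varphi(t)\mathbf 1_{t\ge0}$, where $\varphi$ is from Lemma 1. This kernel is a probability density, with transfer function $1/(1+\sigma s+\sigma\theta_0s^2)$. Let $F$ be its distribution function. In the next lemma, norms and inner products are those of $L^2(\mathbb R)$.

**Lemma 6.** Let $\theta\ge\theta_0+2\bar h$. There is $c>0$ with the following property. For all measurable maps $\pi_1,\pi_2$ with $\pi_1(t)\in[t-\bar h,t]$ and $\pi_2(t)\in[t-h,t+\tau]$, and all compactly supported Lipschitz functions $\zeta$,

$$
\mathcal J(\zeta):=\theta(\theta+3\bar h)\|\dot\zeta\|^2+\big\langle G(\zeta\circ\pi_1)\circ\pi_2,\ \zeta+\theta\dot\zeta\big\rangle\ge c\big(\|\zeta\|^2+\|\dot\zeta\|^2\big).
$$

*Proof.* Put $\bar w:=G\zeta$, $Z:=\|\dot\zeta\|$, $W:=\|\dot{\bar w}\|$, and $Y:=\|\bar w+\theta\dot\zeta\|$. The operators $G$ and $\sigma\frac d{dt}G$ have $L^2$ gain at most one. Hence $W\le Z$ and $\sigma\|\ddot{\bar w}\|\le Z$. Moreover,

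$$
\zeta+\theta\dot\zeta=(\bar w+\theta\dot\zeta)+\sigma\dot{\bar w}+\sigma\theta_0\ddot{\bar w}.\tag{13}
$$

Integration by parts gives $\langle\bar w,\zeta\rangle=\|\bar w\|^2-\sigma\theta_0W^2$ and $\langle\bar w,\dot\zeta\rangle=-\sigma W^2$. Therefore

$$
\langle\bar w,\zeta+\theta\dot\zeta\rangle=Y^2-\theta^2Z^2+\sigma(\theta-\theta_0)W^2.\tag{14}
$$

Next we estimate $\delta:=\bar w-G(\zeta\circ\pi_1)\circ\pi_2$. At time $t$, each of its two terms has the form $\int\Lambda(t,r)\dot\zeta(r)\,dr$ with

$$
F(t-r-h-\bar h)\le\Lambda(t,r)\le F(t-r+\tau).
$$

The difference of these bounds is a convolution kernel of mass $2\bar h$, so $\|\delta\|\le2\bar hZ$.

We need a finer bound against $\sigma\dot{\bar w}$. For any $\phi\in H^1$ and $i=1,2$, the value $|\phi(t)-\phi(\pi_i(t))|$ is at most the integral of $|\dot\phi|$ over a sliding window of length $\bar h$. Thus $\|\phi-\phi\circ\pi_i\|\le\bar h\|\dot\phi\|$. Let $\eta:=G(\zeta-\zeta\circ\pi_1)$. Then $\sigma\|\dot\eta\|\le\bar hZ$ and

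$$
\delta=(\bar w-\bar w\circ\pi_2)-(\eta-\eta\circ\pi_2)+\eta.
$$

Using $\langle\eta,\dot{\bar w}\rangle=-\langle\dot\eta,\bar w\rangle$ and $\|\bar w\|\le Y+\theta Z$, we obtain

$$
\sigma\langle\delta,\dot{\bar w}\rangle\le\sigma\bar hW^2+\bar h^2Z^2+\bar hZ(Y+\theta Z).
$$

The inner product of $\delta$ with the other two terms of (13) is at most $2\bar hZ(Y+\theta_0Z)$. Combining these bounds with (14) gives

$$
\begin{aligned}
\mathcal J(\zeta)&\ge Y^2-3\bar hYZ+\big(2\bar h(\theta-\theta_0)-\bar h^2\big)Z^2+\sigma(\theta-\theta_0-\bar h)W^2\\
&\ge Y^2-3\bar hYZ+3\bar h^2Z^2.
\end{aligned}
$$

The last form is positive definite. Finally, (13) gives $\|\zeta\|\le\|\zeta+\theta\dot\zeta\|\le Y+(\sigma+\theta_0)Z$. ∎

### D.3. Proof of Part (b)

Let $w_i:=m_ca_ib_i(x_i-\tilde x_i)$ be the scaled position error. It is the response of the filter $G_i$ of axis $i$ to $u_i-\tilde u_i$. Since $Q_y$ is diagonal, $M=\operatorname{diag}(m_i)$ and $o_k=Mw(\hat t_k)$.

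Put $\theta:=\theta_*+2\bar h$ and fix $n>k_0$. Let $\zeta$ be piecewise linear with knots $s_k$, $k\in\mathbb Z$. Set $\zeta(s_{k-1})=e_k$ for $k_0\le k\le n$, and $\zeta=0$ at all other knots. Define two maps:

- For $t\in[t_p,t_{p+1})$ with $p\ge p_0$, let $\pi_1(t)$ be the time of the last step before sample $p$.
- For $t\in(s_{k-1},s_k]$ with $k_0\le k<n$, let $\pi_2(t):=\hat t_k$.

Elsewhere let both maps be the identity. They satisfy the hypotheses of Lemma 6.

Apply Lemma 5 with $\vartheta=\theta/\tau$. The integral of $\zeta+\theta\dot\zeta$ over $[s_{k-1},s_k]$ is $\tau\xi_k$. The stepsize condition is $\tau(1/\gamma-\|Q_u\|)\ge m(\theta+3\bar h)$. Hence

$$
\sum_im_i\int_{s_{k_0-1}}^{s_{n-1}}\Big[\theta(\theta+3\bar h)\dot\zeta_i^2+(w_i\circ\pi_2)(\zeta_i+\theta\dot\zeta_i)\Big]dt\le CX_0^2.\tag{15}
$$

We compare the left side with $\sum_im_i\mathcal J_i(\zeta_i)$. On $[t_{p_0},s_{n-1}]$ we have $u-\tilde u=\zeta\circ\pi_1$ almost everywhere. There, $w_i-G_i(\zeta_i\circ\pi_1)$ is a free response, bounded by $Ce^{-\lambda t/2}X_0$ because of Lemma 2. Replacing $w_i$ by $G_i(\zeta_i\circ\pi_1)$ in (15) thus costs at most $CX_0\|\zeta\|_{H^1}$.

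Extending the integral to $\mathbb R$ adds only the two end segments of $\zeta$. They contribute at most $C(X_0+\|e_n\|)\sup\|\zeta\|$, and $\sup\|\zeta\|\le C\|\zeta\|_{H^1}$. Lemma 6 now gives

$$
\|\zeta\|_{H^1}^2\le CX_0^2+C(X_0+\|e_n\|)\|\zeta\|_{H^1},
$$

and therefore $\sum_{k=k_0}^n\|e_k\|^2\le C(X_0^2+\|e_n\|^2)$.

Since $\|e_n\|\le d_{\mathcal U}$, the series converges and $e_n\to0$. Letting $n\to\infty$ gives $\sum_k\|e_k\|^2\le CX_0^2$ with $C$ independent of $\mathcal U$. Lemma 4 completes the proof. ∎

### D.4. Proof of Part (c)

Take $d=\hat y=0$ and $\mathcal U=[-1,1]^3$. Let every epoch have length $h$, with no simultaneous jumps. Near the origin the system is linear, so it suffices to find a characteristic root outside the closed unit disk. By continuity of roots, we may do this at the limit $q=0$. On axis $i$, the update is then

$$
u_{p+1}=u_p-\kappa_hw(t_p),\qquad\kappa_h:=h\gamma m_i/\tau.
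$$

Put $S:=e^{-ah}+e^{-bh}$ and $P:=e^{-(a+b)h}$. The sampled plant has transfer function $(\beta_1z+\beta_0)/(z^2-Sz+P)$, where $\beta_0+\beta_1=1-S+P>0$ and

$$
\beta_0=ab\int_0^h\big(\varphi(t+h)-S\varphi(t)\big)dt=-abP\int_0^h\varphi(t-h)\,dt>0.
$$

Here $\varphi$ is extended by its defining formula, which is negative at negative times.

The closed-loop polynomial is $z^3+c_2z^2+c_1z+c_0$, with

$$
c_2=-1-S,\qquad c_1=S+P+\kappa_h\beta_1,\qquad c_0=\kappa_h\beta_0-P.
$$

Its roots satisfy

$$
\begin{aligned}
\prod_{j<k}(1-z_jz_k)&=1-c_1+c_0c_2-c_0^2\\
&=(1-P-\kappa_h)(1-S+P)-\kappa_h\beta_0(S-2P)-\kappa_h^2\beta_0^2.
\end{aligned}
$$

The hypothesis is $\kappa_h>1-P$, and $S\ge2P$, so this product is negative. For a real cubic with all roots in the closed unit disk, it is nonnegative. Hence some root lies outside that disk. ∎
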